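\documentclass[aps,pre,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Asymptotically lossless weak-signal estimation using an array of attractively coupled bithreshold elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ identical bithreshold elements that receive a common signal in independent Gaussian noise and feed a summing center. Without coupling, the weak-signal signal-to-noise ratio is at most $0.81$ times that of the analog average of the inputs. We prove that, for every threshold, there are symmetric nonnegative pair couplings that raise this fraction to at least $1-C(\ln N)^{-1/7}$, provided that the array is read in its ground state. If the elements fill a cube, nearest-neighbor couplings suffice. The couplings are designed, inhomogeneous and unbounded as $N\to\infty$, and we show that at a fixed threshold a bounded total coupling per element always leaves a loss. At zero threshold the construction gives ferromagnetic Gaussian random field Ising models whose ground states asymptotically saturate the Schwartz--Soffer inequality, have energy variance $o(N)$, and are completely chaotic in the disorder.
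\end{abstract}

\maketitle

\section{Introduction}

Work on stochastic resonance has shown that noise can help a nonlinear device to transmit a weak signal~\cite{Benzi,Gammaitoni}. One mechanism is noise-induced linearization: the mean response of a threshold element becomes linear once its input is noisy~\cite{Dykman}. A parallel array with a summing center turns this mean response into an observable output~\cite{Collins,Stocks}.

The linearization has a price, because each element discards the analog value of its input. Sato, Ueda and Munakata~\cite{Sato} computed the weak-signal performance of an array of bithreshold elements and optimized the threshold. We call the output signal-to-noise ratio, divided by that of the analog average of the inputs, the efficiency $\eta$. Their formula gives $\eta=2/\pi$ at zero threshold and $\eta\approx0.81$ at the best threshold. These are the classical constants of two-level and three-level quantization~\cite{Cox}, and enlarging the array does not change them.

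It is natural to ask whether interaction between the elements can recover the loss. Coupling is known from simulations to enhance stochastic resonance in chains and in globally coupled systems~\cite{Lindner,Morillo}. On the other hand, Kipnis and Duchi~\cite{Kipnis} proved that $2/\pi$ remains the limit for one-bit elements that are consulted once in sequence, even if each may adapt to all the earlier outputs. They also note that an encoder with access to all the analog inputs loses nothing. A recurrent array at equilibrium is not covered by either statement. Its elements exchange only their discrete outputs, but they do so self-consistently.

In this article we prove that attractive coupling removes the whole loss as $N\to\infty$. We keep the elements, their common threshold, the noise and the summing center of Ref.~\cite{Sato}, add couplings $J_{ij}=J_{ji}\geq0$, and read the array in its ground state. For suitable couplings,
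\[
\eta\geq1-C(\ln N)^{-1/7}.
\]
More generally, for signals of order $N^{-1/2}$, the output can be made to follow any odd, nondecreasing, 1-Lipschitz function of the normalized analog average with values in $[-1,1]$. This is an existence result about equilibrium. The couplings are strong and finely tuned, and we claim nothing about relaxation times or about arrays of practical size.

At zero threshold the array is the random field Ising model (RFIM) at zero temperature, and $\eta\leq1$ is the Schwartz--Soffer inequality~\cite{Schwartz}. Near-equality was reported from high-temperature series~\cite{Gofman}, but at zero temperature there is no thermal average to smooth the response of a spin. The ferromagnetic RFIM is also usually contrasted with spin glasses. Its spin glass susceptibility is bounded by the ferromagnetic one on every graph~\cite{Krzakala}. On lattices with fixed couplings its energy variance is extensive~\cite{Wehr}, and simulations find that a perturbation of the fields leaves an extensive overlap between ground states~\cite{Alava}. Our couplings give ferromagnets with subextensive energy variance and vanishing overlap. We know of no earlier construction of lossless attractive arrays, or of ferromagnets with these two properties.

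The central step is a hierarchical recursion that averages away the nonlinear part of the ground-state energy and conserves the linear part. The other tools are known. They are the encoding of an integer label by ordered variables~\cite{Ishikawa}, Lindeberg's replacement argument, alternating projections, the Rademacher--Menshov dyadic decomposition, and Chatterjee's link between small energy variance and chaos~\cite{Chatterjee}.

Section~\ref{sec:model} defines the coupled array. Section~\ref{sec:theory} constructs the couplings, proves the efficiency bound, and shows that strong coupling is necessary. Section~\ref{sec:rfim} treats the RFIM, and Sec.~\ref{sec:conclusion} summarizes.

\section{Model}
\label{sec:model}

At each sampling time, element $i$ receives
\begin{equation}
x_i=s+\xi_i,\qquad i=1,\dots,N,
\end{equation}
where $s$ is the signal and the $\xi_i$ are independent centered Gaussians of variance $D$. A bithreshold element with threshold $\Lambda\geq0$ outputs $q_\Lambda(x)=\sgn x$ if $|x|>\Lambda$, and $0$ otherwise. This output maximizes $xy-\Lambda y^2$ over $y\in\{-1,0,1\}$.

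The coupled array outputs its ground state, namely the vector $y\in\{-1,0,1\}^N$ that maximizes
\begin{equation}
F(y;x)=\sum_i\bigl(x_iy_i-\Lambda y_i^2\bigr)+\sum_{i<j}J_{ij}y_iy_j .
\label{eq:F}
\end{equation}
The maximizer is almost surely unique. We write $f(x)$ for the maximum, so that $-f$ is the ground-state energy. Every element then obeys the threshold rule
\begin{equation}
y_i=q_\Lambda\Bigl(x_i+\sum_{j\neq i}J_{ij}y_j\Bigr),\qquad J_{ji}=J_{ij}.
\label{eq:local}
\end{equation}
The couplings do not depend on $s$ or on the noise realization. We call them \emph{attractive} if all $J_{ij}\geq0$. The case $J=0$ is the array of Ref.~\cite{Sato}.

We compare the output of the summing center with the normalized analog average:
\begin{equation}
Y_N=\frac1N\sum_iy_i,\qquad X=\frac1{\sqrt{ND}}\sum_ix_i .
\end{equation}
The variable $X$ is Gaussian with variance $1$ and mean $\zeta=s\sqrt{N/D}$. Let $\langle\cdot\rangle_\zeta$ denote the noise average at this signal. Averages, variances and standard deviations without a subscript refer to $s=0$. Since $\langle Y_N\rangle=0$ and $\partial_\zeta\langle Y_N\rangle_\zeta|_{\zeta=0}=\langle XY_N\rangle$, the efficiency is
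\begin{equation}
\eta=\frac{\bigl(\partial_\zeta\langle Y_N\rangle_\zeta\bigr)^2_{\zeta=0}}{\Var Y_N}
=\frac{\langle XY_N\rangle^2}{\langle Y_N^2\rangle}
=1-\min_{A}\langle(AY_N-X)^2\rangle .
\label{eq:eta}
\end{equation}
The bound $\eta\leq1$ is the Cram\'er--Rao bound.

The normalized power norm $C_1$ of Refs.~\cite{CollinsASR,Sato} is the correlation coefficient between a zero-mean signal and $Y_N$. It can be written as $(1+1/c_1)^{-1/2}$, where $c_1\simeq\eta N\|s\|^2/D$ when the root mean square amplitude $\|s\|$ tends to zero. For $J=0$ and $\lambda=\Lambda/\sqrt D$, Ref.~\cite{Sato} gives
\begin{equation}
\eta=\frac2\pi\,\frac{e^{-\lambda^2}}{\operatorname{erfc}(\lambda/\sqrt2)} .
\end{equation}
This has a flat maximum, $0.8098$, at $\lambda\approx0.612$ (the value quoted there is $0.63$).

\section{Theoretical analysis}
\label{sec:theory}

By rescaling $x$, $\Lambda$ and $J$ we may set $D=1$. The letter $C$ denotes absolute constants, and $\|\cdot\|_2$ is the root mean square at $s=0$. We write $\clip_\gamma(u)$ for the point of $[-\gamma,\gamma]$ nearest to $u$. We use the standard Gaussian Poincar\'e and concentration inequalities in the following form: a 1-Lipschitz function of independent standard Gaussians has variance at most $1$, and its centered moment of each fixed order is bounded by an absolute constant.

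Call $g:\mathbb R\to[-1,1]$ \emph{admissible} if it is odd, nondecreasing and 1-Lipschitz, and put $\Psi(u)=\int_0^ug$. We will find couplings for which $f/\sqrt N$ is close to $\Psi(X)$ plus a constant. Since $Y_N$ is the derivative of $f/\sqrt N$ with respect to $\zeta$, convexity will then give $Y_N\approx g(X)$.

We begin with a recursion for random functions of a label $h\in\{-L,\dots,L\}$. For $0\leq a\leq L-1$ define
\begin{equation}
(M_aU)(h)=
\begin{cases}
\max\{U(h-1),U(h+1)\},&|h|=a,\\
U(h),&|h|\neq a.
\end{cases}
\end{equation}
Fix an integer $n$ and a schedule $a_0=0,a_1,\dots,a_{K-1}$. Put $U_0(h)=\xi\sgn h$ with $\xi$ standard Gaussian, and
\begin{equation}
U_{k+1}=\frac1{\sqrt n}\sum_{c=1}^n\Bigl(M_{a_k}U_k^{(c)}-\langle M_{a_k}U_k\rangle\Bigr),
\label{eq:rec}
\end{equation}
where the $U_k^{(c)}$ are independent copies of $U_k$. Thus $U_k$ depends on $n^k$ independent standard Gaussians. Let $X_k$ be their sum divided by $n^{k/2}$.

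Three facts follow by induction. First, $U_k(\pm L)=\pm X_k$. Second, each $U_k(h)$ is a centered 1-Lipschitz function of the Gaussians. Third, reversing the sign of all the Gaussians replaces $U_k(h)$ by $U_k(-h)$. Consequently
\begin{equation}
\langle M_{a_k}U_k(h)\rangle=\mu_k1_{\{|h|=a_k\}},\qquad
\mu_k=\tfrac12\langle|U_k(a_k+1)-U_k(a_k-1)|\rangle\in[0,1].
\label{eq:mu}
\end{equation}

\begin{lemma}
\label{lem:ladder}
Let $L$ exceed an absolute constant and let $n=L^{42}$. There is a schedule with $K\leq CL^3(\ln L)^2$ such that
\begin{equation}
\Bigl\|\max_h\bigl|U_K(h)-hX_K/L\bigr|\Bigr\|_2\leq C\frac{\ln L}{\sqrt L}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta\in\mathbb R^{2L}$ be the vector of increments $\Delta_j=U_k(j)-U_k(j-1)$, $-L<j\leq L$, and let $\Sigma_k$ be its covariance matrix. Let $\one$ be the all-ones vector, let $\Pi$ be the orthogonal projection onto it, and put
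\[
\Gamma_k=\Sigma_k-L^{-2}\one\one^{\mathsf T}.
\]
Since $\sum_j\Delta_j=2X_k$, we have $\Pi\Gamma_k\Pi=0$. Since $\Var\Delta_j\leq4$, the operator norm of $\Gamma_k$ is at most $8L$. Matrix inequalities below are in the positive semidefinite order.

\emph{One step.} Let $k\geq1$ and $a=a_k$. With $e_j$ the standard basis vectors, put
\[
W_h=\Delta_h+\Delta_{h+1},\qquad d_h=\frac{e_h-e_{h+1}}{\sqrt2},\qquad
P=I-\sum_{|h|=a}d_hd_h^{\mathsf T}.
\]
The one or two vectors $d_h$ with $|h|=a$ are orthonormal, so $P$ is an orthogonal projection and $P\one=\one$. For $|h|=a$, the map $M_a$ replaces $\Delta_h$ and $\Delta_{h+1}$ by $(W_h+|W_h|)/2$ and $(W_h-|W_h|)/2$. Hence $\Sigma_{k+1}$ is the covariance matrix of
\begin{equation}
P\Delta+\frac1{\sqrt2}\sum_{|h|=a}|W_h|\,d_h .
\label{eq:step}
\end{equation}

For a centered Gaussian vector we would have $\langle|W_h|\Delta_j\rangle=0$ and $\langle|W_h|\rangle=(2\Var W_h/\pi)^{1/2}$. We claim that both identities hold here up to an error $Cn^{-1/6}$. By Eq.~\eqref{eq:rec}, the pair $(W_h,\Delta_j)$ is a normalized sum of $n$ independent centered pairs with bounded fourth moments. Replace $|w|$ by $(w^2+\epsilon^2)^{1/2}$ with $0<\epsilon\leq1$, at a cost of at most $C\epsilon$. The third derivatives of $(w^2+\epsilon^2)^{1/2}$ and of $u(w^2+\epsilon^2)^{1/2}$ are bounded by $C(1+|u|)\epsilon^{-2}$. Now replace the summands one at a time by Gaussian pairs with the same covariance. By Taylor's formula each replacement costs at most $Cn^{-3/2}\epsilon^{-2}$. The choice $\epsilon=n^{-1/6}$ proves the claim.

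The covariance matrix of two random variables is at most twice its diagonal. Applying this to $|W_a|$ and $|W_{-a}|$ in Eq.~\eqref{eq:step}, we obtain
\[
\Sigma_{k+1}\leq P\Sigma_kP+\Bigl(1-\frac2\pi\Bigr)\max_{|h|=a}\Var W_h\;(I-P)+\beta I,
\qquad\beta=CLn^{-1/6}.
\]
If $\Gamma_k\leq TI$ with $T\geq0$, then $\Var W_h\leq2T+4L^{-2}$. As $1-2/\pi<3/8$, it follows that
\begin{equation}
\Gamma_k\leq TI\quad\Longrightarrow\quad
\Gamma_{k+1}\leq P\Gamma_kP+\tfrac34\bigl(T+2L^{-2}\bigr)(I-P)+\beta I .
\label{eq:key}
\end{equation}
So each step removes the fluctuation in the directions $d_h$ and puts back a smaller one.

\emph{The schedule.} A sweep uses all the even values of $a$ and then all the odd values. The product of its projections is $S=P_{\rm odd}P_{\rm even}$, where $P_{\rm even}$ and $P_{\rm odd}$ average the pairs of coordinates $(h,h+1)$ with $h$ even and odd, respectively. For $u\perp\one$ and $u'=P_{\rm even}u$,
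\[
|u'|^2-|Su|^2=\frac12\sum_{-L<h<L}(u'_h-u'_{h+1})^2
\geq2\sin^2\Bigl(\frac\pi{4L}\Bigr)|u'|^2\geq\frac{|u'|^2}{2L^2}.
\]
The equality holds because the terms with even $h$ vanish. The first inequality is the spectral gap of a path with $2L$ vertices. An epoch consists of $m=\lceil20L^2\ln L\rceil$ sweeps, so that $Q=S^m$ satisfies $\|Q-\Pi\|\leq L^{-5}$. After the initial step $a_0=0$ we run $\lceil20\ln L\rceil$ epochs. Then $K\leq CL^3(\ln L)^2$, and $K\beta\leq L^{-2}$ for large $L$.

\emph{One epoch.} Let $\Gamma^{(r)}$ be the matrix after $r$ steps of an epoch. Suppose that $\Gamma^{(0)}\leq TI$ with $9L^{-2}\leq T\leq8L$, and put $T'=\frac34(T+3L^{-2})\leq T$. Using Eq.~\eqref{eq:key} with $T+L^{-2}$ in place of $T$, we find by induction that
\[
\Gamma^{(r)}\leq(T+r\beta)I,\qquad
\Gamma^{(r+1)}-T'I\leq P\bigl(\Gamma^{(r)}-T'I\bigr)P+\beta I .
\]
At the end of the epoch, therefore,
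\[
\Gamma^{\rm end}-T'I\leq Q\bigl(\Gamma^{(0)}-T'I\bigr)Q^{\mathsf T}+L^{-2}I .
\]
Replacing $Q$ by $\Pi$ changes the first term by at most $2L^{-5}\cdot16L\leq L^{-2}$ in norm, and turns it into $-T'\Pi\leq0$. Thus
\[
\Gamma^{\rm end}\leq\bigl(\tfrac34T+\tfrac{17}4L^{-2}\bigr)I .
\]
Starting from $T=8L$, the successive bounds decrease geometrically toward $17L^{-2}$. After the last epoch, $\Gamma_K\leq18L^{-2}I$.

\emph{The maximum.} At $k=K$, the vector $E=(I-\Pi)\Delta=\Delta-(X_K/L)\one$ has covariance at most $18L^{-2}I$, and
\[
U_K(h)-hX_K/L=\sum_{j\leq h}E_j .
\]
Every initial segment of the $2L$ indices is a disjoint union of dyadic intervals, with at most one of each length. For a given length, the mean squares of the sums of $E$ over all dyadic intervals of that length add up to at most $36/L$. The largest of these sums in absolute value therefore has root mean square at most $6/\sqrt L$. Summing over the at most $1+\log_2(2L)$ lengths proves the lemma.
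\end{proof}

Next we express the recursion as a maximization with attractive pair interactions.

\begin{lemma}
\label{lem:network}
Let $g$ be admissible, let $L,n,K$ be as in Lemma~\ref{lem:ladder}, and put $R=n^K$. There is a function
\begin{equation}
H(w)=\frac1{\sqrt R}\sum_{v\ {\rm sensor}}\xi_vw_v+\sum_{p<q}\kappa_{pq}w_pw_q-\sum_{p\ {\rm hidden}}\theta_p|w_p|
\label{eq:H}
\end{equation}
of $R$ sensor variables in $\{\pm1\}$ and at most $R$ hidden variables in $[-1,1]$, with the following properties. The $\xi_v$ are the Gaussians of $U_K$, and the pair sum runs over variables of both kinds. The coefficients are deterministic, with $\kappa_{pq}\geq0$, $\theta_p\geq0$ and $\Theta:=\sum_p\theta_p\leq6R^3$. The maximum is attained with all hidden variables in $\{-1,0,1\}$, and
\begin{equation}
\sd\bigl(\max H-\Psi(X_K)\bigr)\leq C\frac{\ln L}{\sqrt L}.
\end{equation}
\end{lemma}

\begin{proof}
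Put $V(m)=\max_{|u|\leq\sqrt L}(mu-\Psi(u))$. This function is even, nonnegative and $\sqrt L$-Lipschitz, and $V(0)=0$. For $|u|\leq\sqrt L$ we have $\max_{|m|\leq1}(mu-V(m))=\Psi(u)$, with the maximum attained at $m=g(u)$. Restricting $m$ to multiples of $1/L$ costs at most $2/\sqrt L$. For every $u$, both the restricted maximum and $\Psi(u)$ lie in $[0,|u|]$. By Lemma~\ref{lem:ladder} and the Gaussian tail bound for $X_K$,
\begin{equation}
\Phi:=\max_h\bigl(U_K(h)-V(h/L)\bigr)\quad\text{satisfies}\quad
\|\Phi-\Psi(X_K)\|_2\leq C\frac{\ln L}{\sqrt L}.
\label{eq:Phi}
\end{equation}

\emph{Variables.} A binary variable takes values in $\{\pm1\}$ and a ternary variable in $\{-1,0,1\}$. Write $u\sqsubseteq w$ if $u\in\{0,w\}$. Consider the $n$-ary tree with its $R$ leaves at height $0$ and its root at height $K$. Each vertex will carry a list of variables $(\sigma_0,\dots,\sigma_L)$, with $\sigma_0$ binary and $\sigma_L\sqsubseteq\dots\sqsubseteq\sigma_0$. Its label is $h=\sigma_1+\dots+\sigma_L$, so that $\sigma_j=\sigma_01_{\{|h|\geq j\}}$.

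The root has $L+1$ variables of its own. The first is binary and the others are ternary, and we impose $\sigma_{j+1}\sqsubseteq\sigma_j$. Every other vertex $v$, at height $k$, has one new variable $\tau_v$. Let $a=a_k$, and let $(\sigma_j)$ be the list of the parent of $v$.
\begin{itemize}
\item If $a\geq1$, then $\tau_v$ is ternary and we impose $\sigma_{a+1}\sqsubseteq\tau_v\sqsubseteq\sigma_a$.
\item If $a=0$, then $\tau_v$ is binary and we impose $\sigma_1\sqsubseteq\tau_v$.
\end{itemize}
The list of $v$ is that of its parent with entries $a$ and $a+1$ both replaced by $\tau_v$. It is again ordered by $\sqsubseteq$.

If the label $h$ of the parent has $|h|\neq a$, the constraints force $\tau_v$, and $v$ inherits the label $h$. If $|h|=a$, there are two allowed values of $\tau_v$, and they give $v$ the labels $h-1$ and $h+1$. These are exactly the choices in $M_a$. At a leaf, $\tau_v$ is binary and equals the sign of the label, because $a_0=0$. The leaf variables are the sensors, and all other variables are hidden.

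\emph{Objective.} Let $h_v$ be the label of $v$, and put
\[
H_0=\frac1{\sqrt R}\sum_{v\ {\rm leaf}}\xi_v\tau_v
-\sum_{k=0}^{K-1}\ \sum_{v\ {\rm at\ height}\ k+1}n^{(k+2-K)/2}\mu_k1_{\{|h_v|=a_k\}}
-V(h_{\rm root}/L).
\]
Leave the last term aside. For a vertex $v$ at height $k$, maximize the terms belonging to its subtree over the variables of its descendants, subject to the constraints. By Eqs.~\eqref{eq:rec} and \eqref{eq:mu} and induction on $k$, the result is $n^{(k-K)/2}U_k(h_v)$, for the copy of $U_k$ built from the leaves under $v$. So the constrained maximum of $H_0$ is $\Phi$.

On configurations that satisfy the constraints,
\[
1_{\{|h|=a\}}=\sigma_a^2-\sigma_{a+1}^2,\qquad
V(h/L)=\sum_{j=1}^L\Bigl[V\Bigl(\frac jL\Bigr)-V\Bigl(\frac{j-1}L\Bigr)\Bigr]\sigma_j^2 .
\]
We use these expressions to define $H_0$ on all configurations. There are at most $2R/n$ internal vertices. Hence the coefficients of the squares in $H_0$ have total absolute value at most $4R/\sqrt n+\sqrt L\leq R$.

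\emph{Removing the constraints.} There are at most $5R$ constraints, each between two distinct variables. Replace each constraint $u\sqsubseteq w$ by an added term $R^2(uw-u^2)$. This term is $0$ if the constraint holds, and at most $-R^2$ if it fails. Let $\tilde\Phi$ be the resulting unconstrained maximum, and let $Z=R^{-1/2}\sum_v|\xi_v|$.

Since $|H_0|\leq Z+R$, we have $\tilde\Phi=\Phi$ when $Z\leq R$, and $|\tilde\Phi-\Phi|\leq4Z$ otherwise. As $\langle Z^8\rangle\leq CR^4$, this gives $\|\tilde\Phi-\Phi\|_2\leq C/R$.

All pair coefficients are now nonnegative. Every ternary variable is on the left side of some constraint, so its square has a coefficient $-\theta_p$ with $\theta_p\geq R^2-R>0$. Squares of binary variables are constants, which we drop; for these variables $\theta_p=0$. Also $\Theta\leq5R^3+R$.

Finally, replace $w_p^2$ by $|w_p|$ and let the hidden variables range over $[-1,1]$. In each hidden variable the objective is affine on $[-1,0]$ and on $[0,1]$, and it is affine on $[-1,1]$ if $\theta_p=0$. The maximum is therefore unchanged. It equals $\tilde\Phi$ up to a constant, and Eq.~\eqref{eq:Phi} completes the proof.
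\end{proof}

The hidden variables in Eq.~\eqref{eq:H} are noiseless and have individual thresholds. We now build them from a vanishing fraction of the identical noisy elements. Put
\[
\delta_N=(\ln N)^{-0.16}.
\]

\begin{lemma}
\label{lem:array}
For every $N\geq16$, every $\Lambda\geq0$ and every admissible $g$, there are attractive couplings with
\begin{equation}
\sd\bigl(f/\sqrt N-\Psi(X)\bigr)\leq C\delta_N .
\label{eq:energy}
\end{equation}
If $N=\ell^3$, they can be supported on the nearest-neighbor bonds of the cube $\{1,\dots,\ell\}^3$.
\end{lemma}

\begin{proof}
The function $f/\sqrt N-\Psi(X)$ is 2-Lipschitz, so we may assume that $N$ exceeds an absolute constant. Take $L=\lfloor(\ln N)^{0.33}\rfloor$ in Lemma~\ref{lem:network}. Since $\ln R\leq CL^3(\ln L)^3$, we have
\[
N\geq R^{200},\qquad R^{-1/2}\leq\frac{\ln L}{\sqrt L}\leq C\delta_N .
\]

\emph{Blocks.} We partition the elements into blocks of size at least two. The elements of each block are joined into a connected graph by bonds of strength $J_*$. Let $J_*\to\infty$ with all other couplings fixed. For each input, every block is then eventually all $+1$ or all $-1$, so it acts as one Ising spin whose input is the sum of the inputs of its elements.

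After subtracting a constant that depends on $J_*$, the function $f$ converges to the maximum $f_\infty$ for these block spins. The convergence is dominated by $\sum_i|x_i|$ plus a constant, so it holds in mean square. It is therefore enough to prove Eq.~\eqref{eq:energy} for $f_\infty$, and then to take $J_*$ large and finite.

Put $b=2R^{24}$. We use the following blocks:
\begin{itemize}
\item $R$ sensor blocks of a common size $B$, with $RB\geq N(1-3/R)$;
\item for each hidden variable, $b$ relay blocks, each of size at most $N^{2/3}$;
\item for each relay, one anchor block of size at least $N/(2R^2b)$;
\item one idle block, which contains the remaining elements.
\end{itemize}
For general $N$, take sizes $\lfloor N(1-2/R)/R\rfloor$, $2$ and $\lfloor N/(R^2b)\rfloor$ for sensors, relays and anchors.

For the cube, number the blocks $1,\dots,G$, where $G\leq3Rb<\ell$. Cut the region with third coordinate at least $2$ into slabs according to the first coordinate. Give sensors, relays and anchors slabs of thickness $\lfloor\ell(1-2/R)/R\rfloor$, $1$ and $\lfloor\ell/(R^2b)\rfloor$, and give the rest to the idle block. Block number $j$ also receives the row $\{(i,j,1):1\leq i\leq\ell\}$, and the unused rows go to the idle block. The size conditions hold because $\ell\geq R^{66}$. Every row touches every slab, so each block is connected and any two blocks share a lattice bond. Thus any nonnegative couplings between block spins can be placed on lattice bonds.

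\emph{Couplings.} Put $\Omega=\sqrt{RB}$. Let $w_v$ be the spin of sensor block $v$, and write its input as $\sqrt B\,\xi_v$. For a hidden variable $p$, let $w_p$ be the average of its $b$ relay spins. Introduce the interaction $\Omega\sum_{p<q}\kappa_{pq}w_pw_q$, which expands into nonnegative pair couplings between block spins. Together with the sensor inputs, this gives $\Omega$ times the first two terms of Eq.~\eqref{eq:H}. Couple each relay of $p$ to its own anchor with strength $\gamma_p=\Omega\theta_p/b$. The idle block is left uncoupled.

\emph{The anchors create the thresholds.} Let $r_i=\pm1$ be a relay spin of $p$, and let $\alpha_i$ be the input of its anchor. Maximizing over the anchor spin gives
\[
|\alpha_i+\gamma_pr_i|=\max\{|\alpha_i|,\gamma_p\}+r_i\clip_{\gamma_p}(\alpha_i).
\]
The terms $\max\{|\alpha_i|,\gamma_p\}$, and the absolute value of the input of the idle block, do not involve the remaining spins. They are independent, and their total variance is at most $N-RB\leq3N/R$.

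Now replace $\clip_{\gamma_p}(\alpha_i)$ by $\gamma_p\varepsilon_i$, where $\varepsilon_i=\sgn\alpha_i$, and discard the inputs of the relays. The first change affects only anchors with $|\alpha_i|<\gamma_p$. This event has probability at most
\[
\gamma_p\sqrt{2R^2b/N}\leq\sqrt2\,\Theta Rb^{-1/2}.
\]
By the triangle inequality, the two changes move the maximum, in the norm $\|\cdot\|_2$, by at most
\[
\Omega\Theta\bigl(\sqrt2\,\Theta Rb^{-1/2}\bigr)^{1/2}+RbN^{1/3}\leq C\sqrt N/R .
\]

Let $\bar\varepsilon_p$ be the average of the $b$ independent signs that belong to $p$. For a given value of $w_p$, the least possible number of relays with $r_i\neq\varepsilon_i$ is $b|w_p-\bar\varepsilon_p|/2$. Hence the largest possible value of $\gamma_p\sum_i\varepsilon_ir_i$ is
\[
\Omega\theta_p\bigl(1-|w_p-\bar\varepsilon_p|\bigr).
\]
Replacing every $\bar\varepsilon_p$ by $0$ moves the maximum by at most $\Omega\Theta b^{-1/2}\leq C\sqrt N/R$ in the same norm. What remains is $\Omega H$ plus a constant. Because $b$ is even, the possible values of $w_p$ include $-1$, $0$ and $1$, so the maximum of $H$ is attained among them. We have shown that
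\[
\sd\bigl(f_\infty-\Omega\max H\bigr)\leq C\sqrt{N/R}.
\]

Finally, $1-3/R\leq\Omega/\sqrt N\leq1$ and $\|X-X_K\|_2^2=2-2\Omega/\sqrt N\leq6/R$. Since $\Psi$ is 1-Lipschitz, Lemma~\ref{lem:network} gives Eq.~\eqref{eq:energy}.
\end{proof}

We now pass from the energy to the output. The two theorems are stated for general $D$.

\begin{theorem}
\label{thm:response}
For every $N\geq16$, $\Lambda\geq0$, $D>0$ and admissible $g$, there are attractive couplings whose ground state satisfies, for every $\zeta_0>0$,
\begin{equation}
\sup_{|\zeta|\leq\zeta_0}\bigl\langle(Y_N-g(X))^2\bigr\rangle_\zeta\leq C(\zeta_0)(\ln N)^{-0.15}.
\end{equation}
The constant depends only on $\zeta_0$. If $N=\ell^3$, nearest-neighbor couplings on the cube suffice.
\end{theorem}

\begin{proof}
Set $D=1$ and take the couplings of Lemma~\ref{lem:array}. Let $\mathcal E(x)$ be $f(x)/\sqrt N-\Psi(X)$ minus its mean at $s=0$. Let $x^r$ be $x$ with $r/\sqrt N$ added to every coordinate. Using the ground state for $x$ as a trial state for $x^r$ gives
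\[
f(x^r)\geq f(x)+r\sqrt N\,Y_N(x).
\]
Apply this with $r=\pm t$, where $t=\sqrt{\delta_N}\leq1$. Since $g$ is 1-Lipschitz and $|Y_N-g(X)|\leq2$,
\begin{equation}
|Y_N-g(X)|\leq t+\sum_{r\in\{-t,0,t\}}\min\bigl\{2,|\mathcal E(x^r)|/t\bigr\}.
\label{eq:convex}
\end{equation}

The function $Z=\min\{2,|\mathcal E|/t\}^2$ is at most $4$, and $\langle Z\rangle\leq C\delta_N$ by Eq.~\eqref{eq:energy}. At signal $\zeta$, the vector $x^r$ has the law of the input at signal $\zeta'=\zeta+r$. This law has density $\exp(\zeta'X-\zeta'^2/2)$ with respect to the law at zero signal. H\"older's inequality with exponents $20/19$ and $20$ gives
\[
\langle Z\rangle_{\zeta'}\leq C(\zeta_0)\,\delta_N^{0.95}\qquad\text{for }|\zeta'|\leq\zeta_0+1 .
\]
Square Eq.~\eqref{eq:convex} and average. The theorem follows because $0.16\times0.95>0.15$.
\end{proof}

\begin{theorem}
\label{thm:main}
For every $N\geq16$, $\Lambda\geq0$ and $D>0$, there are attractive couplings whose ground state satisfies, with $A=\sqrt{\ln\ln N}$ and for every $\zeta_0>0$,
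\begin{equation}
\sup_{|\zeta|\leq\zeta_0}\bigl\langle(AY_N-X)^2\bigr\rangle_\zeta\leq C(\zeta_0)(\ln N)^{-1/7}.
\label{eq:main}
\end{equation}
In particular,
\begin{equation}
\eta\geq1-C(\ln N)^{-1/7}.
\end{equation}
If $N=\ell^3$, nearest-neighbor couplings on the cube suffice.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:response} to $g(u)=\clip_1(u/A)$, which is admissible because $A\geq1$. Write
\[
AY_N-X=A\bigl(Y_N-g(X)\bigr)+\bigl(\clip_A(X)-X\bigr).
\]
The first term has mean square at most $C(\zeta_0)(\ln\ln N)(\ln N)^{-0.15}$. The second has mean square at most $C(\zeta_0)e^{-A^2/4}=C(\zeta_0)(\ln N)^{-1/4}$. This proves Eq.~\eqref{eq:main}, and Eq.~\eqref{eq:eta} gives the bound on $\eta$.
\end{proof}

Thus $A\sqrt{D/N}\,Y_N$ estimates $s$ with mean square error $(1+o(1))D/N$ whenever $|s|\leq\zeta_0\sqrt{D/N}$. For any zero-mean waveform in this range, Eq.~\eqref{eq:main} also gives
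\begin{equation}
C_1=\Bigl(1+\frac{D}{N\|s\|^2}\Bigr)^{-1/2}+o(1),
\end{equation}
which is the normalized power norm of the analog average. Uncoupled copies of one array have the same efficiency as a single copy. So for any fixed $\epsilon>0$, one finite module can be repeated to give arbitrarily large arrays with $\eta\geq1-\epsilon$.

Our couplings diverge as the loss tends to zero. The next bound shows that, at a fixed threshold, some divergence is unavoidable.

\begin{proposition}
Suppose that $\Lambda+\sum_j|J_{ij}|\leq\kappa\sqrt D$ for all $i$, where the couplings may have either sign. Then, with $\xi$ standard Gaussian,
\begin{equation}
\eta\leq1-2\Pr(\xi>\kappa)\Var(\xi\mid\xi>\kappa)<1 .
\end{equation}
\end{proposition}

\begin{proof}
Set $D=1$. If $|x_i|>\kappa$, Eq.~\eqref{eq:local} forces $y_i=\sgn x_i$, and the size of $x_i$ does not affect the other outputs. So $Y_N$ is almost surely a function of the vector $\hat x=(\clip_\kappa x_i)_i$. By Eq.~\eqref{eq:eta}, $1-\eta\geq\langle\Var(X\mid\hat x)\rangle$. Given $\hat x$, the clipped inputs are independent Gaussians conditioned on a tail. The right side therefore equals $2\Pr(\xi>\kappa)\Var(\xi\mid\xi>\kappa)$.
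\end{proof}

\section{Random field Ising model}
\label{sec:rfim}

Take $\Lambda=0$, $D=1$ and $s=0$. The ground state then lies in $\{\pm1\}^N$ almost surely, and Eq.~\eqref{eq:F} is the ferromagnetic RFIM with independent standard Gaussian fields. The connected and disconnected susceptibilities are
\[
\chi=\partial_s\langle Y_N\rangle,\qquad\chi_{\rm dis}=N\langle Y_N^2\rangle ,
\]
and the Schwartz--Soffer inequality reads $\chi_{\rm dis}\geq\chi^2$.

For $0\leq\rho<1$, let $x'=\rho x+\sqrt{1-\rho^2}\,\tilde x$, where $\tilde x$ is an independent copy of the fields. The overlap of the two ground states is
\[
O_\rho=\frac1N\sum_iy_i(x)y_i(x').
\]

\begin{theorem}
There is a sequence of nonnegative, inhomogeneous nearest-neighbor couplings on the cubes $\{1,\dots,\ell\}^3$ such that, as $N=\ell^3\to\infty$,
\begin{equation}
\frac{\chi_{\rm dis}}{\chi^2}\to1,\qquad
\frac{\Var f}{N}\to0,\qquad
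\langle O_\rho^2\rangle\to0\quad\text{for every fixed }0\leq\rho<1 .
\end{equation}
\end{theorem}

\begin{proof}
Use the couplings of Theorem~\ref{thm:main}. The first limit holds because $\eta=\chi^2/\chi_{\rm dis}$.

The Gaussian Poincar\'e inequality gives $\Var\Psi(X)\leq\langle g(X)^2\rangle\leq A^{-2}$. By Eq.~\eqref{eq:energy}, $\Var f/N\leq C(\delta_N^2+A^{-2})\to0$. Equation~\eqref{eq:main} also gives $\langle Y_N^2\rangle\to0$.

For the mean overlap we follow Ref.~\cite{Chatterjee}. Let $\omega_k$ be the squared norm of the part of degree $k$ in the Hermite expansion of $f$. Since $\nabla f=y$ almost everywhere,
\[
N\langle O_\rho\rangle=\sum_{k\geq1}k\rho^{k-1}\omega_k\leq\frac{\Var f}{1-\rho}.
\]
Hence $\langle O_\rho\rangle\to0$.

For the second moment, realize the pair as $x=\sqrt\rho\,u+\sqrt{1-\rho}\,u'$ and $x'=\sqrt\rho\,u+\sqrt{1-\rho}\,u''$, with $u,u',u''$ independent standard Gaussian vectors. Let $m_i$ and $c_{ij}$ be the conditional means and covariances of the $y_i(x)$ given $u$.

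Each $y_i$ is nondecreasing in the fields. Indeed, let $y$ and $\bar y$ be ground states for fields $x\leq\bar x$. Attractiveness gives
\[
F(y\wedge\bar y;x)+F(y\vee\bar y;\bar x)\geq F(y;x)+F(\bar y;\bar x),
\]
and uniqueness then gives $y\leq\bar y$. Increasing functions of independent variables are nonnegatively correlated~\cite{Harris}, so $0\leq c_{ij}\leq1$. Therefore
\[
\langle O_\rho^2\rangle=\frac1{N^2}\sum_{i,j}\bigl\langle(m_im_j+c_{ij})^2\bigr\rangle
\leq\frac2N\sum_i\langle m_i^2\rangle+\frac2{N^2}\sum_{i,j}\langle c_{ij}\rangle
\leq2\langle O_\rho\rangle+2\langle Y_N^2\rangle ,
\]
which tends to zero.
\end{proof}

The last limit shows how the array becomes linear. The outputs of almost all individual elements are extremely sensitive to the noise, while their sum follows the analog average alone. There is no conflict with Ref.~\cite{Krzakala}, because here $\chi\sim\sqrt N/A$ diverges. Nor is there one with Ref.~\cite{Wehr}, where the couplings do not grow with the system.

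\section{Conclusion}
\label{sec:conclusion}

The weak-signal efficiencies $2/\pi$ and $0.81$ of parallel threshold arrays can be overcome without changing the elements or the summing center. For independent Gaussian noise and any common threshold, suitable attractive couplings bring the ground-state output to the Cram\'er--Rao bound as $N\to\infty$. Nearest-neighbor couplings in three dimensions are enough, but at a fixed threshold a bounded total coupling per element is not. The same couplings show that a random field ferromagnet can have subextensive energy variance and complete disorder chaos.

We have not determined the best possible rate. In particular, we do not know whether the loss of an attractive array can decay as a power of $N$. It also remains open whether planar couplings suffice, and how much of the gain survives when the array relaxes by local dynamics in a limited time.

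\end{document}
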